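\documentclass[letterpaper, 11pt]{article}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{No small pre-specified list of split sets can replace general branching for set covering problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One way to go beyond variable branching is to fix a list of split disjunctions before seeing the instance, for example those with coefficients in $\{-1,0,1\}$. We show that this can increase the size of the best branch-and-bound tree from polynomial to $2^{n^{\Omega(1)}}$, even when all the data are $0$ or $1$. Let $n$ be large. Let $\cF$ consist of any $2^{n^{1/12}}$ split sets in $\mathbb{R}^n$, with arbitrary coefficients, together with all split sets that have coefficients of magnitude at most $2^{n^{1/12}}$ or at most $n^{1/12}$ non-zero coefficients. We construct a unit-cost set covering problem with $n$ variables and at most $n^4$ constraints that is solved by a tree with at most $n^5$ leaves, while every tree that branches only on members of $\cF$, without cutting planes, has more than $2^{n^{1/46}}$ leaves. The problem depends on $\cF$ only through the order of its columns. The construction also gives CNF formulas that have polynomial-size Cutting Planes refutations, but whose Stabbing Planes refutations with quasi-polynomially bounded coefficients have size $2^{n^{\Omega(1)}}$.
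\end{abstract}

\section{Introduction}\label{sec:intro}

The branch-and-bound method~\cite{LD} solves a binary program by repeatedly dividing its linear programming (LP) relaxation. For $\pi\in\mathbb{Z}^n$ and $\eta\in\mathbb{Z}$, the \emph{split set}
$$S(\pi,\eta):=\{x\in\mathbb{R}^n \,|\, \eta<\pi^\top x<\eta+1\}$$
contains no integer point. Hence a node may be given two children, one with the constraint $\pi^\top x\le\eta$ and one with $\pi^\top x\ge\eta+1$. The split set is \emph{$k$-sparse} if the number $\|\pi\|_0$ of non-zero entries of $\pi$ is at most $k$. Solvers mostly use $1$-sparse split sets, although denser ones can give much smaller trees, both in theory~\cite{Jeroslow,BCDJ} and in experiments~\cite{OM,MR,YBS}. Since good disjunctions are difficult to find, several of these experiments search only a pre-specified list, such as the split sets of a given sparsity with coefficients in $\{-1,0,1\}$.

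Dey, Mor\'an and Xu~\cite{DMX} asked how much is lost by using such a list. They proved that for $k\ge3$ no finite list of $k$-sparse split sets dominates every $k$-sparse split set on the unit cube, and that $\lfloor k/2\rfloor$ members of the list may be needed to cover a single one. They read this as a sign that very small trees may require disjunctions chosen for the instance. A covering bound does not decide this question. It concerns the replacement of one disjunction, whereas the best tree over the list may be unrelated to the best general tree.

In the other direction, Dadush and Tiwari~\cite{DT} showed that for pure binary programs, coefficients of magnitude $n^{O(n^2)}$ suffice up to a factor $O(n)$ in tree size. Thus one list with $2^{O(n^3\log n)}$ vectors works for all instances. One may hope that a far smaller list works for combinatorial problems, whose data contain no large numbers. The known exponential lower bounds for such problems do not rule this out. The bounds of~\cite{Jeroslow,BCDJ} are for sparse disjunctions. The bounds of Gl\"aser and Pfetsch~\cite{GP} hold for all disjunctions, so they do not distinguish a list from general branching.

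The special case of small coefficients is also studied in proof complexity. There, branch-and-bound with general disjunctions is called Stabbing Planes (SP)~\cite{SP}, and its restriction to quasi-polynomially bounded coefficients is called SP$^*$. Fleming et al.~\cite{FGIPRTW} proved lower bounds for SP$^*$ by simulating it in Cutting Planes, so their formulas are hard for Cutting Planes as well. The closest separation that we know of is due to de Rezende et al.~\cite{dRMNPRV}. They showed that large coefficients make Cutting Planes stronger when length and space are bounded simultaneously. We are not aware of an earlier superpolynomial separation in size between SP$^*$ and SP on CNF formulas. In this paper we prove such a separation, and we prove it not only for small coefficients but for every sufficiently small pre-specified list.

\section{Main results}\label{sec:main}

\subsection{Lower bound for every small list of split sets}

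A \emph{set covering problem} is a problem of the form
$$\textup{OPT}=\min\{\mathbf 1^\top x \,|\, Ax\ge\mathbf 1,\ x\in\{0,1\}^n\},$$
where $A$ is a $0/1$ matrix. The LP of a node of a tree consists of $Ax\ge \mathbf 1$, the bounds $0\le x\le \mathbf 1$, and the branching inequalities on the path to the node. A tree \emph{solves} the problem if the LP of each leaf is infeasible or has value greater than $\textup{OPT}-1$. This pruning rule assumes that an optimal solution is known and uses the integrality of the objective, so lower bounds under it also hold under the stricter usual rules. If one requires value at least $\textup{OPT}$ at the leaves, our upper bounds need one extra branching, on the objective function. An \emph{$\cF$-tree} is a tree all of whose split sets belong to the list $\cF$.

\begin{theorem}\label{thm:main}
Let $r$ be a sufficiently large power of two, let $k=r^4$, and let $n\ge r^{45}$. Let $\cF$ be a list of split sets in $\mathbb{R}^n$ in which at most $2^{k/10}$ distinct vectors $\pi$ satisfy both $\|\pi\|_\infty>2^{0.9k}$ and $\|\pi\|_0>0.9k$. Then there is a set covering problem with $n$ variables and at most $r^{149}$ constraints such that:
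\begin{enumerate}
\item[(i)] it is solved by a tree with at most $r^{181}$ leaves, whose split sets are $3k$-sparse and satisfy $\|\pi\|_\infty\le 2^k$;
\item[(ii)] every $\cF$-tree that solves it has more than $2^r$ leaves.
\end{enumerate}
The problem depends on $\cF$ only through the order of its columns.
\end{theorem}

The exceptional vectors are arbitrary, and there is no restriction on the right-hand sides. For these instances the three thresholds on $\cF$ are close to best possible. By (i), sparsity $3k$ and coefficients $2^k$ suffice. Moreover, the non-zero coefficients in (i) are signed powers of two, so one list with $2^{O(k\log n)}$ vectors suffices for every order of the columns. In terms of $n$ alone, we obtain the following.

\begin{corollary}\label{cor:n}
Let $n$ be sufficiently large. Let $\cF$ consist of at most $2^{n^{1/12}}$ arbitrary split sets in $\mathbb{R}^n$, all split sets with $\|\pi\|_\infty\le 2^{n^{1/12}}$, and all $n^{1/12}$-sparse split sets. There is a set covering problem with $n$ variables and at most $n^4$ constraints that is solved by a tree with at most $n^5$ leaves, but by no $\cF$-tree with at most $2^{n^{1/46}}$ leaves.
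\end{corollary}

In particular, the corollary applies to the list of all split sets with coefficients in $\{-1,0,1\}$, of any sparsity. See Section~\ref{sec:final} for proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:n}.

\subsection{Bounded coefficients for CNF formulas}

The LP of a CNF formula has the bounds $0\le\xi\le1$ for each variable $\xi$. For each clause it has the inequality saying that the literals sum to at least $1$, where $\neg\xi$ is read as $1-\xi$. A \emph{refutation} is a tree in which the LP of every leaf is infeasible. In Section~\ref{sec:upper} we define an explicit formula $\Phi_r$ for each sufficiently large power of two $r$. It has at most $r^{45}/2$ variables and $O(r^{148})$ clauses.

\begin{theorem}\label{thm:cnf}
The formula $\Phi_r$ has a Cutting Planes refutation and a Stabbing Planes refutation of size $r^{O(1)}$. Every Stabbing Planes refutation of $\Phi_r$ whose split sets satisfy $\|\pi\|_\infty\le 2^{0.9r^4}$ has more than $2^r$ leaves.
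\end{theorem}

Thus SP$^*$ does not simulate SP, even quasi-polynomially. Nor does it simulate Cutting Planes, so the quasi-polynomial simulation in~\cite{FGIPRTW} has no converse. See Section~\ref{sec:final} for a proof of Theorem~\ref{thm:cnf}.

\subsection{Order-blind split sets}

Both theorems follow from one property of individual split sets. We order the strings in $\{0,1\}^k$ as binary numbers, with the first position most significant. For $\phi:\{0,1\}^k\to\mathbb{R}$, let $\lambda(\phi)$ be the largest size of a set of strings on which $\phi$ is strictly decreasing. Some of the variables of $\Phi_r$ are grouped into $k$-tuples called \emph{words}, where $k=r^4$.

\begin{definition}[Order-blind vector]
An integer vector $\pi$ indexed by the variables of $\Phi_r$ is \emph{order-blind} if the following holds for every word. If $b\in\mathbb{Z}^k$ is the restriction of $\pi$ to the word and $\phi(Y)=b^\top Y$, then $\lambda(\phi)\le2^{0.95k}$ and $\lambda(-\phi)\le2^{0.95k}$.
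\end{definition}

Small vectors and sparse vectors are order-blind because $\phi$ takes few values. We show in Section~\ref{sec:final} that any fixed vector becomes order-blind, with high probability, when a random set of positions in the words is complemented.

\begin{proposition}\label{prop:upper}
The formula $\Phi_r$ has a refutation with at most $r^{181}$ leaves, whose split sets are $3k$-sparse and satisfy $\|\pi\|_\infty\le2^k$. At each internal node, the polytope of one child is empty or is a face of the polytope of the node.
\end{proposition}

\begin{theorem}\label{thm:blind}
Every refutation of $\Phi_r$ that branches only on order-blind vectors has more than $2^r$ leaves.
\end{theorem}

See Sections~\ref{sec:upper} and~\ref{sec:lower} for the proofs. The formula propagates assertions of the form ``this word is larger than that reference string'' through a pyramid graph. One inequality with weights $2^t$ records such an assertion. An order-blind inequality cannot do so: when it admits a typical word equal to its reference, it also admits a larger word. The pebbling number of the pyramid forces many assertions to be recorded at the same time.

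Several ingredients come from earlier work. Pebbling formulas combined with exponentially weighted inequalities appear in~\cite{dRMNPRV}. Hiding values behind pointers goes back to~\cite{RM}. Our treatment of a single inequality is modeled on the lifting theorem of Garg et al.~\cite{GGKS}, and our use of spread sets on that of Lovett et al.~\cite{LMMPZ}. Recursion into the smaller subtree is used in~\cite{FGIPRTW,GP}. Orders obtained by reversing digits were used in~\cite{BBH} to construct permutations with short common subsequences. The cited lifting and interpolation bounds for inequalities hold for all coefficients, and so cannot apply to $\Phi_r$. What is specific here is the step that raises a word without leaving a given halfspace (Lemma~\ref{lem:branch}). We combine it with a treatment of the leaves by Helly's theorem (Lemma~\ref{lem:leaf}), which never forms linear combinations of the branching inequalities. This matters because such combinations need not be order-blind.

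\section{Conclusions}

Theorem~\ref{thm:main} confirms, in the worst case, the suggestion of~\cite{DMX} that disjunctions have to be chosen with the instance in view. It does so for problems with $0/1$ data, so the large coefficients in the small tree are not copied from the input. Allowing dense $\{-1,0,1\}$ disjunctions does not remove the obstacle, and neither does adding $2^{n^{1/12}}$ arbitrary ones.

The results concern trees without cutting planes. By Theorem~\ref{thm:cnf}, cuts computed from the instance do refute $\Phi_r$ quickly. The sparsity of the small tree grows with the lower bound, so we make no claim about trees of constant sparsity. We have not optimized the exponents. By Corollary~\ref{cor:n} and~\cite{DT}, the smallest list that loses only a polynomial factor on all set covering problems has between $2^{n^{1/12}}$ and $2^{O(n^3\log n)}$ vectors. It would be interesting to determine the right exponent.

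\section{The formula and the proof of Proposition~\ref{prop:upper}}\label{sec:upper}

From now on $r$ is a sufficiently large power of two, logarithms are to base $2$, $[m]=\{1,\dots,m\}$, and
$$k=r^4,\qquad M=r^{32},\qquad d=r^2+r+1.$$

Consider the pyramid with $2d+1$ levels. Its vertex set is $V=\{(i,j)\,|\,1\le j\le i\le 2d+1\}$. For $i\le2d$, the predecessors of $(i,j)$ are $(i+1,j)$ and $(i+1,j+1)$. The vertices with $i=2d+1$ are the sources, and $s=(1,1)$ is the sink.

A \emph{rule} $\rho$ consists of a vertex $v$, called its \emph{head}, and a position $i_u\in[k]$ for each predecessor $u$ of $v$. We say that $\rho$ \emph{mentions} the pairs $(u,i_u)$. A source is the head of one rule, which mentions nothing. Let $B$ be the set of all vertices and rules. We call its elements \emph{blocks}. We have $|V|=O(r^4)$ and $|B|=O(r^{12})$.

Put $\Sigma_v=\{0,1\}^k$ for a vertex $v$ and $\Sigma_\rho=[k]$ for a rule $\rho$. The variables of $\Phi_r$ are the bits of the following objects, where elements of $[M]$ and $[k]$ are written with $\log M$ and $\log k$ bits:
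\begin{itemize}
\item a \emph{pointer} $p_w\in[M]$ for each block $w$;
\item a \emph{reference} $z_v\in\{0,1\}^k$ for each vertex $v$;
\item an \emph{entry} $y_{w,j}\in\Sigma_w$ for each block $w$ and each $j\in[M]$.
\end{itemize}
The words are the entries $y_{v,j}$ with $v\in V$. The entry \emph{selected} in block $w$ is $\hat y_w:=y_{w,p_w}$.

A pair $(v,t)$ is \emph{marked} if $\hat y_{v,t}=1$ and $z_{v,t}=0$. A rule is \emph{triggered} if all the pairs it mentions are marked. A rule $\rho$ with head $v$ is \emph{satisfied} if it is not triggered, or if the position $\tau=\hat y_\rho$ satisfies
\begin{equation}\label{eq:rule}
\hat y_{v,\tau}=1,\qquad z_{v,\tau}=0,\qquad \hat y_{v,t}\ge z_{v,t}\ \text{ for all } t<\tau.
\end{equation}
Note that \eqref{eq:rule} implies $\hat y_v>z_v$. Conversely, if $\hat y_v>z_v$, then \eqref{eq:rule} holds for the first position $\tau$ at which the two strings differ.

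The formula $\Phi_r$ says that every rule is satisfied and that no pair $(s,t)$ is marked. Its clauses are as follows.
\begin{itemize}
\item Take a rule $\rho$, values for the pointers of $\rho$, of its head and of the predecessors of its head, and a position $\tau$. The statement ``the pointers have these values, $\hat y_\rho=\tau$, and $\rho$ is triggered'' is a conjunction of literals. For each of the $\tau+1$ conditions in \eqref{eq:rule}, there is one clause saying that this conjunction implies the condition.
\item For each $j\in[M]$ and $t\in[k]$, there is one clause saying that $p_s=j$ implies $y_{s,j,t}\le z_{s,t}$.
\end{itemize}
There are $O(|B|M^4k^2)=O(r^{148})$ clauses and $O(r^{44}\log r)$ variables.

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Let $\delta_{v,j}$ be the affine function of the bits of $p_v$ that equals the Hamming distance between $p_v$ and $j$ at binary points. For $0\le t\le k$, define
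$$D_{v,j,t}=2^t\delta_{v,j}+\sum_{i=1}^t2^{t-i}(y_{v,j,i}-z_{v,i}).$$
On the unit cube we have $D_{v,j,0}\ge0$ and $D_{v,j,t}\ge2D_{v,j,t-1}-1$.

The tree has a main path. It treats the vertices $v$ in topological order, and for each $v$ it treats all $j\in[M]$. For the pair $(v,j)$ it branches on
$$(D_{v,j,t}\le-1)\vee(D_{v,j,t}\ge0)\quad\text{for } t=1,\dots,k,\qquad\text{and then on}\qquad(D_{v,j,k}\le0)\vee(D_{v,j,k}\ge1).$$
The path always continues with the second alternative. At the time of each branching, $D_{v,j,t}\ge-1$ (respectively $D_{v,j,k}\ge0$) is valid. So the first alternative is empty or a face. We refute it in three steps.
\begin{enumerate}
\item Branch on all bits of the pointers of $v$ and of its predecessors. If $p_v\ne j$, then $D_{v,j,t}\ge2^t-(2^t-1)=1$ for every $t$, and the node is infeasible.
\item For each predecessor $u$, the main path already contains $D_{u,p_u,k}\ge1$, and now $\delta_{u,p_u}=0$. Branch on $(\hat y_{u,i}-z_{u,i}\le0)\vee(\hat y_{u,i}-z_{u,i}\ge1)$ for $i=1,2,\dots$ until the second alternative is taken. The node at which it is never taken is infeasible. Each other node fixes a marked pair $(u,i)$.
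\item The marked pairs determine a triggered rule $\rho$ with head $v$. Branch on all bits of $p_\rho$ and then of $\hat y_\rho$, which fixes a position $\tau$. The clause inequalities now imply \eqref{eq:rule}. Hence $D_{v,j,t}\ge0$ for $t<\tau$, and $D_{v,j,t}\ge2^{t-\tau}-(2^{t-\tau}-1)=1$ for $t\ge\tau$. The node is infeasible.
\end{enumerate}
At the end of the main path, branch on the bits of $p_s$. The sink clauses give $D_{s,p_s,k}\le0$, which contradicts $D_{s,p_s,k}\ge1$.

Each branching off the main path has a side that is empty or a face, by the variable bounds. The number of leaves is $O(|V|Mk\cdot M^4k^3)=O(r^{180})$. Each split set has at most $2k+\log M\le3k$ non-zero coefficients, and each of them is a signed power of two of magnitude at most $2^k$.
\end{proof}

\section{Proof of Theorem~\ref{thm:blind}}\label{sec:lower}

We write an assignment as a pair $(a,y)$, where $a$ consists of the pointers and references and $y$ consists of the entries. Put $\cA_v=[M]\times\{0,1\}^k$ for a vertex, $\cA_\rho=[M]$ for a rule, and $\cA_L=\prod_{w\in L}\cA_w$ for $L\subseteq B$. Then $a\in\cA:=\cA_B$, and $a$ has $\nu=O(r^{12}\log r)$ bits. Let $\cY$ be the set of all values of $y$. Every affine function of the variables has the form $f(a,y)=f_1(a)+f_2(y)$.

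Let $\cA^\circ$ be the set of $a\in\cA$ in which every reference has more than $2d$ zeros. Since $2d<k/4$, Hoeffding's inequality gives $|\cA^\circ|\ge(1-|V|e^{-k/8})|\cA|\ge|\cA|/2$.

\subsection{Frames and certified inequalities}

A set of blocks is \emph{closed} if, with each rule, it contains the head of the rule and the predecessors of the head. Unions of closed sets are closed, and every $L\subseteq B$ lies in a closed set of size at most $4|L|$.

The \emph{view} of $(a,y)$ on a closed set $I$ consists of the references and the selected entries of the blocks in $I$. A vertex $v$ is \emph{tight} if $\hat y_v=z_v$ and \emph{raised} if $\hat y_v>z_v$. The view is \emph{valid} if each vertex in $I$ is tight or raised and each rule in $I$ is satisfied. A tight vertex has no marked position.

For $U,U'\subseteq V$, write $U\to U'$ if there is a sequence of sets from $U$ to $U'$ with the following properties. Each set contains $U$ and has at most $2d$ elements. Each step either removes a vertex, or adds a vertex all of whose predecessors are present. This relation is transitive. Also, if $U\to U'$ and $U\subseteq U''\subseteq U'$, then $U\to U''$. We say that $v$ is \emph{attainable from $U$} if $U\to U\cup\{v\}$. It follows that
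\begin{equation}\label{eq:attain}
\text{if } U\to U' \text{ and } v \text{ is attainable from } U', \text{ then } v \text{ is attainable from } U.
\end{equation}
Cook~\cite{Cook} proved that pebbling the sink of a pyramid with $h$ levels requires at least $h$ pebbles. Thus $s$ is not attainable from $\emptyset$.

A valid view on $I$, with set $U$ of raised vertices, is \emph{stable} if neither $s$ nor any tight vertex of $I$ is attainable from $U$.

\begin{definition}[Frame]
A \emph{frame} is a triple $F=(I,P,Q)$, where $I$ is closed, $|I|\le d$, and $P\subseteq\cA^\circ$ and $Q\subseteq\cY$ are non-empty, such that:
\begin{itemize}
\item all elements of $P$ agree on the blocks of $I$;
\item all elements of $Q$ agree on the entries selected in the blocks of $I$;
\item the resulting common view on $I$ is stable.
\end{itemize}
We denote by $U_F$ the set of raised vertices of this view, and by $\cY_F$ the set of all $y\in\cY$ that agree with $Q$ on the entries selected in $I$.
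\end{definition}

Let $(a,y)\in P\times Q$, and let $J\supseteq I$ be closed. The view of $(a,y)$ on $J$ is \emph{safe} for $F$ if it is valid and its set $U'$ of raised vertices satisfies $U_F\to U'$.

\begin{definition}[Certified inequality]
A linear inequality is \emph{certified} in $F=(I,P,Q)$ if each $a\in P$ has a closed set $J(a)\supseteq I$, with $|J(a)\setminus I|\le d$, such that the following holds. For every $y\in Q$, if the view of $(a,y)$ on $J(a)$ is safe, then $(a,y)$ satisfies the inequality.
\end{definition}

A frame $F'=(I',P',Q')$ \emph{refines} $F$ if $I'\supseteq I$, $P'\subseteq P$, $Q'\subseteq Q$ and $U_F\to U_{F'}$.

\begin{lemma}\label{lem:basic}
Every inequality of the LP of $\Phi_r$ is certified in every frame. If $F'$ refines $F$, then every inequality certified in $F$ is certified in $F'$.
\end{lemma}

\begin{proof}
The variable bounds always hold. For a clause of a rule, add to $I$ the rule, its head and the predecessors of the head. A valid view satisfies the rule, and hence the clause. For a sink clause, add $s$ to $I$. In a safe view $s$ is not raised, because it is not attainable from $U_F$. So $s$ is tight and the clause holds.

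For the second statement, replace $J(a)$ by $J(a)\cup I'$. Suppose that the view on this set is safe for $F'$, with raised set $U''$. Then $U_F\to U_{F'}\to U''$. The view on $J(a)$ is valid, and its raised set lies between $U_F$ and $U''$. So it is safe for $F$.
\end{proof}

\begin{lemma}\label{lem:extend}
Let $F=(I,P,Q)$ be a frame, let $a\in P$, and let $J\supseteq I$ be closed with $|J|\le2d$. There are symbols $\sigma_w\in\Sigma_w$, for $w\in B\setminus I$, such that:
\begin{itemize}
\item for each vertex $v\notin I$, the strings $\sigma_v$ and $z_v$ differ in at most one position;
\item if $y\in Q$ and $y_{w,p_w}=\sigma_w$ for all $w\notin I$, then the view of $(a,y)$ on $J$ is safe.
\end{itemize}
\end{lemma}

\begin{proof}
Call a vertex $v\in J\setminus I$ \emph{ready} if all its predecessors lie in $U_F$. For a ready $v$, obtain $\sigma_v$ from $z_v$ by changing a zero to a one, at a position $t$ such that no rule in $J$ mentions $(v,t)$. Such a position exists because $z_v$ has more than $2d$ zeros. For every other vertex outside $I$, put $\sigma_v=z_v$. The raised set on $J$ is then $U_F$ together with the ready vertices. These can be added to $U_F$ one at a time, and the total is at most $|J|\le2d$.

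It remains to satisfy the rules in $J$. Those in $I$ involve only blocks of $I$, so they are satisfied. Let $\rho\in J\setminus I$ be triggered, with head $v$. Since $\rho$ mentions none of the new marks, all predecessors of $v$ lie in $U_F$. If $v\notin I$, then $v$ is ready, and hence raised. If $v\in I$, then $v$ is attainable from $U_F$, and hence raised by stability. In both cases let $\sigma_\rho$ be the first position at which $\hat y_v$ and $z_v$ differ, so that \eqref{eq:rule} holds. For all remaining rules outside $I$, put $\sigma_\rho=1$.
\end{proof}

We now specify how large a frame must be. For $0\le\ell\le r$ and a closed set $J$, define
$$c_\ell(J)=2^{|J|-1-\ell(r+1)}\,|\cA_{B\setminus J}|,\qquad g=\lceil d\log(|B|M+1)\rceil+r+2.$$
Each $c_\ell(J)$ is a power of two and is at least $2^{|B|-d}$, so it is a positive integer. Also $rg=O(r^3\log r)$.

\begin{definition}[Level]
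A frame $F=(I,P,Q)$ has \emph{level} $\ell$ if:
\begin{enumerate}
\item[(L1)] $|P|=c_\ell(I)$, and for each closed $J\supseteq I$, at most $c_\ell(J)$ elements of $P$ have the same restriction to $J$;
\item[(L2)] $|Q|\ge2^{-\ell g}|\cY_F|$.
\end{enumerate}
\end{definition}

Condition (L1) says that $P$ is spread out on the blocks outside $I$. Indeed, let $L\subseteq B\setminus I$, and choose a closed $J\supseteq I\cup L$ with $|J\setminus I|\le4|L|$. Summing (L1) over the values on $J\setminus(I\cup L)$ gives
\begin{equation}\label{eq:spread}
|\{a\in P\,|\,a_L=\alpha\}|\le\frac{16^{|L|}\,|P|}{|\cA_L|}\qquad\text{for every }\alpha\in\cA_L.
\end{equation}

\subsection{Certified inequalities have a common real solution}

We use Janson's inequality~\cite{Janson} in the following form. Let $\Gamma$ be a random subset of a finite set, with elements included independently. Let $(K_a)$ be a finite indexed family of non-empty subsets. Put
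$$\mu=\sum_a\Pr[K_a\subseteq\Gamma],\qquad \Delta=\sum_{(a,a'):\,K_a\cap K_{a'}\ne\emptyset}\Pr[K_a\cup K_{a'}\subseteq\Gamma],$$
where the second sum is over ordered pairs and includes $a=a'$. Then the probability that $\Gamma$ contains no $K_a$ is at most $\exp(-\mu^2/(2\Delta))$.

\begin{lemma}\label{lem:leaf}
Let $F=(I,P,Q)$ be a frame of level $\ell$. Let $P^*\subseteq P$ and $Q^*\subseteq Q$ contain at least half of the elements of $P$ and $Q$. Then every system of at most $2^{r+1}$ linear inequalities certified in $(I,P^*,Q^*)$ has a real solution.
\end{lemma}

\begin{proof}
Fix an inequality $f\ge0$ of the system. Let $P_f$ consist of $\lceil|P^*|/(\nu+1)\rceil$ elements of $P^*$ with the smallest values of $f_1$. For $a\in P_f$, apply Lemma~\ref{lem:extend} to the set $J(a)$ in the certificate, and denote the resulting symbols by $\sigma_w(a)$. Say that $y$ \emph{matches} $a$ if $y_{w,p_w(a)}=\sigma_w(a)$ for all $w\notin I$. If $y\in Q^*$ matches $a$, then $f(a,y)\ge0$.

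We first show that almost every $y\in\cY_F$ matches some $a\in P_f$. Put
$$K_a=\{(w,p_w(a),\sigma_w(a))\,|\,w\notin I\},\qquad q_w=1/|\Sigma_w|,\qquad \gamma=16(k+1)/M.$$
Let $\Gamma$ contain each triple $(w,j,\sigma)$ with $w\notin I$ independently with probability $q_w$.

A uniformly random $y\in\cY_F$ instead supplies exactly one triple $(w,j,y_{w,j})$ for each pair $(w,j)$ with $w\notin I$. This can only increase the probability of containing some $K_a$. To see this, pass from one model to the other one pair $(w,j)$ at a time, and condition on all other pairs. Each $K_a$ has at most one triple at $(w,j)$. So either the event already holds, or it holds exactly when a symbol from a certain set $Z\subseteq\Sigma_w$ is present at $(w,j)$. This has probability $|Z|q_w$ for $y$, and at most $|Z|q_w$ for $\Gamma$.

Now fix $a\in P_f$ and a non-empty set $L\subseteq B\setminus I$. A symbol $\sigma_v$ leaves at most $k+1$ possibilities for $z_v$. Also $|\cA_v|=M/q_v$ for a vertex, and $|\cA_\rho|=M/(kq_\rho)$ for a rule. By \eqref{eq:spread}, the number of $a'\in P_f$ for which $K_{a'}$ and $K_a$ agree on all blocks of $L$ is at most
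$$|P|\prod_{w\in L}\gamma q_w\le2(\nu+1)|P_f|\prod_{w\in L}\gamma q_w.$$
Let $q=\prod_{w\notin I}q_w$, so that $\mu=|P_f|q$. If $K_a$ and $K_{a'}$ agree exactly on $L$, then $\Pr[K_a\cup K_{a'}\subseteq\Gamma]=q^2/\prod_{w\in L}q_w$. Since $\gamma|B|\le1$, summing over $a$ and $L$ gives
$$\Delta\le2(\nu+1)\mu^2\left((1+\gamma)^{|B|}-1\right)\le4(\nu+1)\gamma|B|\,\mu^2.$$
Hence the fraction of $y\in\cY_F$ that match no element of $P_f$ is at most
$$\exp\left(-\frac{M}{128(k+1)(\nu+1)|B|}\right)=\exp\left(-\Omega(r^4/\log r)\right).$$

By (L2), the set $Q^*$ has density at least $2^{-rg-1}=2^{-O(r^3\log r)}$ in $\cY_F$. By a union bound, there is $y\in Q^*$ that, for every inequality $f\ge0$ of the system, matches some element of $P_f$. Fix this $y$. For each $f$, some $a\in P_f$ satisfies $f(a,y)\ge0$. By the choice of $P_f$, at most $|P_f|-1<|P^*|/(\nu+1)$ elements $a'\in P^*$ have $f(a',y)<0$.

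It follows that any $\nu+1$ of the convex sets $\{a\in\mathbb{R}^\nu\,|\,f(a,y)\ge0\}$ have a common point, which can be taken in $P^*$. By Helly's theorem, all of them have a common point. Together with $y$, this point solves the system.
\end{proof}

\subsection{One branching}

The next lemma is the only place where order-blindness is used.

\begin{lemma}\label{lem:branch}
Let $F=(I,P,Q)$ be a frame of level $\ell<r$. Let $P^*\subseteq P$ and $Q^*\subseteq Q$ contain at least half of the elements of $P$ and $Q$. Let $f$ be an integer affine function whose coefficient vector is order-blind. Then at least one of the following holds.
\begin{enumerate}
\item[(a)] Some frame $(I',P',Q')$ of level $\ell+1$ refines $(I,P^*,Q^*)$ and satisfies $f\ge0$ on all of $P'\times Q'$.
\item[(b)] One can delete at most $2^{-r-1}|P|$ elements from $P^*$ and at most $2^{-r-1}|Q|$ elements from $Q^*$, so that $f\le-1$ is certified in the resulting frame.
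\end{enumerate}
\end{lemma}

\begin{proof}
We describe the deletions, and then show that (a) holds if they fail to certify $f\le-1$.

\medskip\noindent\emph{Deletions from $P^*$.} Scan $P^*$ in order of non-increasing $f_1$, and build a pool that is initially empty. Reject the current element $a$ if, for some closed $J\supseteq I$, the pool already has $c_{\ell+1}(J)$ elements that agree with $a$ on $J$. Otherwise add $a$ to the pool. For each closed $J\supseteq I$, the pool never has more than $c_{\ell+1}(J)$ elements with the same restriction to $J$. Taking $J=I$, its size is at most $c_{\ell+1}(I)=2^{-r-1}|P|$. Delete the pool, and let $P^{**}$ be the set of rejected elements.

For $a\in P^{**}$, let $J(a)$ be a set that caused its rejection. Let $P(a)\subseteq P^*$ be the corresponding $c_{\ell+1}(J(a))$ elements of the pool. There are only $|\cA_{B\setminus J(a)}|$ elements of $\cA$ that agree with $a$ on $J(a)$, so $|J(a)|\le1+(\ell+1)(r+1)\le d$. The pair $J(a),P(a)$ satisfies (L1) for level $\ell+1$, and
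\begin{equation}\label{eq:pool}
f_1(a')\ge f_1(a)\qquad\text{for all }a'\in P(a).
\end{equation}

\medskip\noindent\emph{First deletion from $Q^*$.} For $y\in Q^*$ and a set $E$ of at most $d$ entries belonging to blocks outside $I$, put
$$Q(y,E)=\{y'\in Q^*\,|\,y'_E=y_E,\ f_2(y')\ge f_2(y)\}.$$
Call $y$ \emph{thin for $E$} if $Q(y,E)$ has density less than $2^{-(\ell+1)g}$ in $\{y'\in\cY_F\,|\,y'_E=y_E\}$. Fix $E$ and a value of $y_E$, and consider the thin elements with this value. If $y$ is one that minimizes $f_2$, then all of them lie in $Q(y,E)$. So at most $2^{-(\ell+1)g}|\cY_F|\le2^{-g}|Q|$ elements are thin for $E$. There are at most $(|B|M+1)^d$ sets $E$. Deleting all thin elements therefore removes at most $2^{-r-2}|Q|$ elements. Let $Q_0$ be the set that remains.

\medskip\noindent\emph{Further deletions from $Q^*$.} Let $v\in V\setminus I$, let $j\in[M]$, and let $T\subseteq[k]$ with $|T|\le d$. Call $y'$ a \emph{$(v,j,T)$-raise} of $y$ if:
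\begin{itemize}
\item $y'$ and $y$ agree outside the word $(v,j)$, and also at the positions $T$ of this word;
\item $y'_{v,j}>y_{v,j}$ and $f_2(y')\ge f_2(y)$.
\end{itemize}
For $i=1,\dots,d$, let $Q_i$ be the set of $y\in Q_{i-1}$ that have a $(v,j,T)$-raise in $Q_{i-1}$ for every such triple $(v,j,T)$.

Fix $i$ and $(v,j,T)$. The first condition above divides $\cY_F$ into classes, each of size at least $2^{k-d}$. Within a class, consider the elements of $Q_{i-1}$ that have no $(v,j,T)$-raise in $Q_{i-1}$. On these elements, $f_2$ is a strictly decreasing function of the word $y_{v,j}$. By order-blindness, there are at most $2^{0.95k}$ of them. Summing over the classes, the triples and the $d$ rounds, we get
$$|Q_0\setminus Q_d|\le d\,|V|M(k+1)^d\,2^{d-k/20}\,|\cY_F|\le2^{O(r^3\log r)-r^4/20}\,|Q|\le2^{-r-2}|Q|.$$
Thus the passage from $Q^*$ to $Q_d$ deletes at most $2^{-r-1}|Q|$ elements.

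\medskip\noindent\emph{The alternative.} Suppose that the sets $J(a)$ do not certify $f\le-1$ in $(I,P^{**},Q_d)$. Since $f$ is integer-valued at binary points, there are $a\in P^{**}$ and $y\in Q_d$ such that $f(a,y)\ge0$ and the view on $J:=J(a)$ is safe. We modify $y$ until this view is stable, keeping it safe and never decreasing $f_2$.

Suppose that the current $y$ lies in $Q_i$, and that the view is safe but not stable. Let $U'$ be its raised set. By \eqref{eq:attain} and the stability of the view on $I$, neither $s$ nor a tight vertex of $I$ is attainable from $U'$. So some tight vertex $v\in J\setminus I$ is attainable from $U'$. Each previous modification has raised a different vertex of $J$, and $|J|\le d$, so $i\ge1$. Let $T$ be the set of positions $t$ such that some rule in $J$ mentions $(v,t)$. Then $|T|\le d$. Replace $y$ by a $(v,p_v(a),T)$-raise of $y$ in $Q_{i-1}$.

The vertex $v$ is now raised, and the rest of the view is unchanged. We check that the rules in $J$ are still satisfied.
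\begin{itemize}
\item A rule with head $v$ was satisfied while $v$ was tight. So it was not triggered, and it is still not triggered.
\item A rule that mentions $(v,t)$ has $t\in T$. So $\hat y_{v,t}=z_{v,t}$ still holds, and the rule is not triggered.
\item No other rule is affected.
\end{itemize}
Also $U_F\to U'\to U'\cup\{v\}$. Hence the new view is safe.

After at most $d$ modifications we reach $y^*\in Q_0$ such that the view of $(a,y^*)$ on $J$ is safe and stable, and $f(a,y^*)\ge0$. Let $E$ be the set of entries selected by $a$ in $J\setminus I$, and put
$$F'=\big(J,\ P(a),\ Q(y^*,E)\big).$$
This is a frame, and it refines $(I,P^*,Q^*)$ because the view is safe. It satisfies (L1) for level $\ell+1$ by construction, and (L2) because $y^*$ is not thin. By \eqref{eq:pool} and the definition of $Q(y^*,E)$, we have $f\ge f(a,y^*)\ge0$ on $P(a)\times Q(y^*,E)$. Thus (a) holds.
\end{proof}

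\subsection{Completing the proof}

\begin{proof}[Proof of Theorem~\ref{thm:blind}]
Suppose that a refutation with order-blind vectors has at most $2^r$ leaves. Call a node \emph{live} if there is $\ell\in\{0,\dots,r\}$ such that:
\begin{itemize}
\item the subtree of the node has at most $2^{r-\ell}$ leaves;
\item there is a frame of level $\ell$ in which all branching inequalities on the path to the node are certified.
\end{itemize}
The root is live with $\ell=0$. Indeed, take $I=\emptyset$, $Q=\cY$, and any $P\subseteq\cA^\circ$ of size $|\cA|/2$. The empty view is stable by Cook's bound. Condition (L1) holds because $c_0(J)\ge|\cA_{B\setminus J}|$ for non-empty $J$.

Choose a live node $u$ that has no live proper descendant, and let $F=(I,P,Q)$ be its frame, of level $\ell$. Walk from $u$ to a leaf, always moving to a child whose subtree has at least as many leaves as that of its sibling. We maintain sets $P^*\subseteq P$ and $Q^*\subseteq Q$, initially $P$ and $Q$, such that all branching inequalities on the path to the current node are certified in $(I,P^*,Q^*)$.

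Suppose that the current node is not a leaf, so that $\ell<r$. Write its disjunction as $(f\le-1)\vee(f\ge0)$, where the walk continues on the side $f\le-1$. The coefficient vector of $f$ is order-blind, since the definition is invariant under negation. Apply Lemma~\ref{lem:branch}. The child $f\ge0$ has at most $2^{r-\ell-1}$ leaves below it. So alternative (a), together with Lemma~\ref{lem:basic}, would make this child live, contrary to the choice of $u$. Hence (b) holds. We make its deletions and continue the walk. The earlier inequalities remain certified by Lemma~\ref{lem:basic}.

The walk has fewer than $2^r$ steps, so $P^*$ and $Q^*$ always retain at least half of $P$ and $Q$. The LP of the final leaf has at most $O(r^{148})+2^r\le2^{r+1}$ inequalities, and all of them are certified in $(I,P^*,Q^*)$. By Lemma~\ref{lem:leaf} this LP is feasible, a contradiction.
\end{proof}

\section{Proofs of Theorem~\ref{thm:main}, Corollary~\ref{cor:n} and Theorem~\ref{thm:cnf}}\label{sec:final}

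We first show that complementing random positions destroys long monotone sets. We write $\oplus$ for the bitwise sum modulo $2$.

\begin{lemma}\label{lem:mask}
Let $\psi:\{0,1\}^k\to\mathbb{R}$ be arbitrary. For $m\in\{0,1\}^k$, put $\psi_m(Y)=\psi(Y\oplus m)$. If $m$ is uniformly random, then $\mathbb{E}\,\lambda(\psi_m)\le3^{k/2}$.
\end{lemma}

\begin{proof}
For each $m$, take a largest set on which $\psi_m$ is strictly decreasing, and let $C_m$ be its image under $Y\mapsto Y\oplus m$. Suppose that two strings of $C_m$ first differ at position $t$. Then the one with the larger value of $\psi$ has $t$-th bit equal to $m_t$. Therefore two distinct strings of $C_m\cap C_{m'}$ first differ at a position where $m$ and $m'$ agree. If there are $h$ such positions, it follows that $|C_m\cap C_{m'}|\le2^h$.

For independent uniformly random $m$ and $m'$, this gives $\mathbb{E}\,|C_m\cap C_{m'}|\le(3/2)^k$. By the Cauchy--Schwarz inequality,
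\[
(\mathbb{E}\,|C_m|)^2\le2^k\sum_Y\Pr[Y\in C_m]^2=2^k\,\mathbb{E}\,|C_m\cap C_{m'}|\le3^k.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $n_0\le r^{45}/2$ be the number of variables of $\Phi_r$. Reserve an ordered pair of the $n$ columns for each variable. For $m\in\{0,1\}^k$, define a set covering problem as follows.
\begin{itemize}
\item The first column of a variable stands for its positive literal, and the second for its negative literal. For a variable $y_{v,j,t}$ with $v\in V$ and $m_t=1$, the two roles are exchanged.
\item Each variable gives a constraint containing its two literals, and each clause gives a constraint containing its literals.
\item The remaining $n-2n_0$ columns are zero.
\end{itemize}
There are at most $r^{149}$ constraints, and different strings $m$ change only the order of the columns.

Every LP-feasible point has cost at least $n_0$. The cost equals $n_0$ exactly when each pair of columns sums to $1$ and the remaining variables vanish. So the points of cost $n_0$ form an affine copy of the LP of $\Phi_r$. Since $\Phi_r$ is unsatisfiable by Proposition~\ref{prop:upper}, we have $\textup{OPT}\ge n_0+1$. Now set all references to $0\cdots0$, all words to $10\cdots0$, and all entries of rules to $1$. With any pointers, this violates exactly one clause, a sink clause. Hence $\textup{OPT}=n_0+1$.

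A tree therefore solves the problem if and only if its restriction to the affine copy is a refutation of $\Phi_r$. Writing the tree of Proposition~\ref{prop:upper} in the columns of the positive literals proves (i).

For (ii), consider a vector $\pi$ of the list and a word. Let $b_t$ be the coefficient of $\pi$ on the first column of the $t$-th variable of the word, minus its coefficient on the second column. Put $\psi(Y)=b^\top Y$, which does not depend on $m$. On the affine copy, $\pi^\top x$ depends on the word as $\psi_m$, up to an additive term that does not involve the word. There are three cases.
\begin{itemize}
\item $\|\pi\|_\infty\le2^{0.9k}$: Then $\psi$ takes at most $2k\cdot2^{0.9k}+1\le2^{0.95k}$ values. So $\lambda(\pm\psi_m)\le2^{0.95k}$ for every $m$.
\item $\|\pi\|_0\le0.9k$: Then $\psi$ takes at most $2^{0.9k}$ values, and the same conclusion holds.
\item $\pi$ is one of the at most $2^{k/10}$ remaining vectors: Choose $m$ uniformly at random. Since $3^{k/2}\le2^{0.8k}$, Lemma~\ref{lem:mask} and Markov's inequality show that, for each sign, $\lambda(\pm\psi_m)>2^{0.95k}$ has probability at most $2^{-0.15k}$.
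\end{itemize}
There are $|V|M$ words. So the probability that some vector of the list fails to restrict to an order-blind vector is at most $2|V|M\cdot2^{k/10}\cdot2^{-0.15k}<1$. Fix $m$ for which there is no failure. Every $\cF$-tree that solves the resulting problem restricts to a refutation of $\Phi_r$ with order-blind vectors. By Theorem~\ref{thm:blind}, it has more than $2^r$ leaves.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:n}]
Let $r$ be the largest power of two with $r^{45}\le n$, so that $r>n^{1/45}/2$. For large $n$ we have $r\ge n^{1/46}$. Since $4/45>1/12$, we also have $k/10\ge n^{1/12}$. Hence Theorem~\ref{thm:main} applies. Finally, $r^{149}\le n^4$ and $r^{181}\le n^5$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cnf}]
Proposition~\ref{prop:upper} gives the Stabbing Planes refutation. A refutation in which every branching has a side that is empty or a face is called \emph{facelike}. Fleming et al.~\cite[Theorem~1.1]{FGIPRTW} proved that facelike Stabbing Planes and Cutting Planes are polynomially equivalent. This gives the Cutting Planes refutation.

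If $\|\pi\|_\infty\le2^{0.9k}$, then the restriction of $\pi$ to a word takes at most $k2^{0.9k}+1\le2^{0.95k}$ values on $\{0,1\}^k$. So $\pi$ is order-blind, and the lower bound follows from Theorem~\ref{thm:blind}.
\end{proof}

\end{document}
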